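\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ques}[thm]{Question}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sP}{\#\mathrm P}

\begin{document}

\title[Even Moments of Polynomials in Semicirculars in Polynomial Time]{Polynomial Time Algorithm for Approximating Even Moments of Self-adjoint Polynomials in Free Semicircular Elements}
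\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mizuta's algorithm computes the $M$-th moment of a polynomial in free semicircular elements in time polynomial in $M$, which is exponential in the length of $M$. For self-adjoint polynomials with Gaussian rational coefficients and even $M$, we compute the moment with relative error $2^{-b}$ in deterministic time polynomial in $\log M$, $b$ and the size of the polynomial. For odd $M$ the error is relative to the absolute moment. These restrictions cannot be removed unless $\mathrm{FP}=\sP$. With $M$ in binary and the number of variables unbounded, it is $\sP$-hard, already in degree three, to find the sign of an odd moment of a self-adjoint polynomial, the sign of a real even moment of a general polynomial, or the last digits of an even moment of a self-adjoint polynomial.
\end{abstract}

\maketitle
\tableofcontents

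\section{Introduction}\label{introduction}

\noindent Let $s=(s_1,\dots,s_n)$ be free standard semicircular elements in a $W^*$-probability space $(\mathcal M,\tau)$, and let $p$ be a non-commutative polynomial with $m_p$ monomials. Motivated by a free version of Cram\'er's problem, Mizuta \cite{Miz19} showed that the moment $\tau(p(s)^M)$ can be computed with
\begin{equation}\label{mizuta}
O\bigl((\deg p)^4m_p^3\,n\,M^3\bigr)
\end{equation}
arithmetic operations. This bound is pseudo-polynomial, because $M$ occupies only about $\log M$ bits of the input.

No algorithm can print the exact moment in time polynomial in $\log M$: the Catalan number $\tau(s_1^{2M})$ has about $2M$ binary digits. This obstruction disappears for a floating point answer, that is, a number $u2^v$ with integers $u,v$ written in binary. So we ask the following.

\begin{ques}\label{question}
Can $\tau(p(s)^M)$ be computed with relative error $2^{-b}$ in time polynomial in $\log M$, $b$ and the size of $p$?
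\end{ques}

The answer turns out to depend on the parity of $M$. In the next theorem, $p$ has coefficients in $\Q(\ii)$ and $\sigma$ is the bit length of its description. The description may be a list of monomials written out as words, a formula, or more generally a linear representation (Definition \ref{representation}). The last form also allows matrix coefficients.

\begin{thm}\label{main}
There is a deterministic algorithm which, given a self-adjoint polynomial $p$ and positive integers $M,b$, returns a floating point number $y$ with
\[
|y-\tau(p(s)^M)|\le 2^{-b}\,\tau(|p(s)|^M)
\]
in $(\sigma+\log M+b)^{O(1)}$ bit operations. In particular, the relative error is at most $2^{-b}$ if $M$ is even or if $p(s)\ge0$.
\end{thm}

The exponent is an absolute constant, and nothing is assumed about the shape of the spectral distribution near its edges. The same algorithm gives $b$ bits of the norm $\|p(s)\|$ of any polynomial in time $(\sigma+b)^{O(1)}$ (Corollary \ref{norm}).

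Our second theorem shows that each of the three restrictions (even order, self-adjointness, approximate output) is needed, unless $\mathrm{FP}=\sP$.

\begin{thm}\label{hard}
Let the input consist of a polynomial $p$ of degree at most $3$ over $\Q(\ii)$, in any number of variables and given as a list of monomials, and an integer $M$ in binary. The following problems are $\sP$-hard under polynomial time Turing reductions.
\begin{enumerate}
\item For self-adjoint $p$ and odd $M$, find the sign of $\tau(p(s)^M)$, promised to be non-zero.
\item For general $p$ and even $M$, find the sign of $\tau(p(s)^M)$, promised to be real and non-zero.
\item For self-adjoint $p$ over $\Z[\ii]$, even $M$, and $k$ given in unary, find the last $k$ decimal digits of the integer $\tau(p(s)^M)$.
\end{enumerate}
\end{thm}

For exact computation with an arbitrary polynomial, we also record that standard power series techniques reduce \eqref{mizuta} to $O((\deg p)^3m_p^3M\log^2M)$ (Proposition \ref{exact}).

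Section \ref{related} compares these results with earlier work. Section \ref{preliminaries} collects what we need about semicircular elements and their Cauchy transforms. Section \ref{algorithm} gives the algorithm, and Section \ref{hardness} proves Theorem \ref{hard}.

\section{Related Work}\label{related}

\noindent We first discuss the computation of moments and of coefficients of algebraic series, and then the numerical methods on which we draw.

\subsection{Moments and Algebraic Series}

The algorithm of \cite{Miz19} iterates a system of quadratic equations obtained from the work of Sch\"utzenberger \cite{Sc62} and of Shlyakhtenko and Skoufranis \cite{SS15}. More recently, Wang, Lau and Zhou \cite[Lemma 6.2]{WLZ26} gave a dynamic program for the moments of a linear polynomial with matrix coefficients. Both methods pass through all the lower moments, so they take at least $M$ steps.

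For a \emph{fixed} self-adjoint $p$ one can do better. The moment series is algebraic \cite{SS15}, so it satisfies a linear differential equation with polynomial coefficients; see \cite{RE08} for this approach in free probability. Given that equation, the $M$-th coefficient can be found with $M^{1/2+o(1)}$ arithmetic operations \cite{CC88}. Van der Hoeven \cite{vdH25} studies the numerical evaluation of such coefficients for large index and large precision, and this is the work closest to Theorem \ref{main}. These methods take the differential equation as their input. Obtaining it from $p$ requires elimination from a polynomial system, for which the general degree bounds are exponential in the size of the system \cite{BCNSW23}. Theorem \ref{main} is polynomial in the size of $p$ and in $\log M$ simultaneously. We know of no earlier bound of this kind, even for linear polynomials with matrix coefficients.

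The closest lower bound is the following.

\begin{thm}[{\cite[Theorem 1]{BCNSW23}}]
Given a proper polynomial system over $\Z$, a monomial and a prime, with all integers in binary, it is $\sP$-hard to compute the coefficient of the monomial in the solution of the system modulo the prime.
\end{thm}

Parts (2) and (3) of Theorem \ref{hard} are counterparts of this result for moments, and they use the familiar encoding of subset sums by repeated doubling. Part (1) needs a further argument. Making a polynomial self-adjoint creates unwanted contributions to its moments, and by Theorem \ref{main} they make the even moments easy to approximate. We have to show that they do not hide the encoded count in an odd moment.

\subsection{Numerical Methods}

Linearization reduces polynomials to linear polynomials with matrix coefficients, whose Cauchy transforms satisfy a quadratic matrix equation \cite{HT05,MS17}. This equation is solved by a fixed point iteration in \cite{HRS07}, with error bounds in \cite[Appendix B]{HMS23}. A continuation method for a scalar equation of free probability is given in \cite{CDK22}. For linear polynomials with matrix coefficients, extreme eigenvalues and singular values have variational formulas \cite{Leh99,PvH25}, and Kunisky \cite{Kun26} writes Lehner's formulas as semidefinite programs.

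We use the same matrix equation, together with numerical analytic continuation and the standard comparison of norms and moments by an inequality of Haagerup type. Our last step approximates a high power by a polynomial in one resolvent. For the exponential function this idea goes back to Saff, Sch\"onhage and Varga \cite{SSV75}, and it was used for matrix exponentials in \cite{OSV12}.

\section{Preliminaries}\label{preliminaries}

\noindent All norms are operator norms unless marked otherwise. We write $\tr$ for the normalized trace of a matrix, $\E=\mathrm{id}\otimes\tau$, and again $\tau$ for the faithful trace $\tr\otimes\tau$ on matrices over $\mathcal M$. The spectral distribution of a self-adjoint $a$ is denoted by $\mu_a$.

\subsection{Free Probability}

We realize $s_i$ on the full Fock space over $\C^n$ as the sum of the $i$-th left creation operator and its adjoint. Then $\|s_i\|=2$, and $\tau$ is the state given by the vacuum vector $\Omega$. The trace of a word in $s_1,\dots,s_n$ is the number of non-crossing pairings of its positions in which paired letters are equal \cite{MS17}.

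\begin{thm}[{\cite{Boz91}, \cite[Theorem 5.3.4]{BS98}}]
If $x$ belongs to the Wigner chaos of order $j$, then $\|x\|\le(j+1)\,\tau(x^*x)^{1/2}$.
\end{thm}

If $f$ is a scalar polynomial of degree at most $d$, then $f(s)$ is an orthogonal sum of elements of the chaoses of orders $0,\dots,d$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{haagerup}
\|f(s)\|^2\le(d+1)^3\,\tau(f(s)^*f(s)).
\end{equation}

\begin{defn}\label{representation}
A \emph{linear representation of size $N$} of a polynomial $p$ with $r\times r$ matrix coefficients, where $r\le N$, is an identity
\[
p=U\Bigl(I-A_0-\sum_{i=1}^nA_iX_i\Bigr)^{-1}V
\]
in which $A_0,\dots,A_n$ are strictly upper triangular $N\times N$ matrices, $U$ is an $r\times N$ matrix and $V$ is an $N\times r$ matrix. We call $p$ self-adjoint if $p=p^*$, where $X_i^*=X_i$.
\end{defn}

\begin{rmk}\label{closure}
A scalar monomial of degree $d$ has a representation of size $d+1$, with its letters on the superdiagonal. Representations of $p$ and $p'$ give one of $p+p'$ by a direct sum. They give one of $pp'$ by a direct sum in which $VU'$ is put in the upper right block of $A_0$, with outer factors $(U,0)$ and $\binom0{V'}$. For $p^*$ one takes adjoints and reverses the order of the basis. So lists of monomials and formulas can be converted to linear representations in polynomial time. From now on $p$ is given in this form, and $a:=p(s)$.
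\end{rmk}

\begin{lem}\label{edge}
Let $p$ be self-adjoint with a representation of size $N$. For every integer $k\ge1$,
\begin{equation}\label{lower}
\tau(|a|^k)\ge N^{-4}k^{-3}\|a\|^k.
\end{equation}
If moreover $a\ge0$ and $0<\delta\le1$, then $\mu_a\bigl([(1-\delta)\|a\|,\|a\|]\bigr)\ge2^{-18}N^{-16}\delta^{12}$.
\end{lem}

\begin{proof}
We may assume $a\ne0$. The entries of $p^k$ have degree less than $Nk$, so \eqref{haagerup} gives
\[
\|a\|^{2k}\le\sum_{u,v}\|(a^k)_{uv}\|^2\le(Nk)^3r\,\tau(a^{2k})\le N^4k^3\|a\|^k\tau(|a|^k).
\]
For the second claim let $\kappa$ be the mass in question and $k=\lceil48N^4\delta^{-4}\rceil\le49N^4\delta^{-4}$. Then
\[
\frac1{N^4k^3}\le\kappa+e^{-\delta k}\le\kappa+\frac{24}{(\delta k)^4}\le\kappa+\frac1{2N^4k^3},
\]
and the claim follows from $2\cdot49^3<2^{18}$.
\end{proof}

\subsection{The Matrix Cauchy Transform}

Put $S=\sum_{i\ge1}A_i\otimes s_i$ and $\eta(Y)=\sum_{i\ge1}A_iYA_i$. Let $\mathcal D$ be the open set of $B\in M_N(\C)$ for which $B-S$ is invertible. Define holomorphic maps
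\[
G(B)=\E[(B-S)^{-1}]\quad(B\in\mathcal D),\qquad\Phi(Y)=Y^{-1}+\eta(Y)\quad(Y\text{ invertible}).
\]
The next equation is well known \cite{HT05,HRS07}. We include a proof because our $S$ is not self-adjoint.

\begin{lem}\label{dyson}
For $B\in\mathcal D$ we have $(B-\eta(G(B)))\,G(B)=I$. Thus $\Phi(G(B))=B$.
\end{lem}

\begin{proof}
Let $\iota\xi=\xi\otimes\Omega$ for $\xi\in\C^N$, so that $\E[x]=\iota^*x\iota$. The right annihilation operators $\mathsf r_i$ satisfy $\mathsf r_i\iota=0$, $\iota^*\mathsf r_i=\iota^*s_i$ and $[\mathsf r_i,S]=\iota A_i\iota^*$. For $R=(B-S)^{-1}$ we get
\[
\E[s_iR]=\iota^*[\mathsf r_i,R]\iota=\iota^*R[\mathsf r_i,S]R\iota=G(B)A_iG(B).
\]
Now apply $\E$ to $(B-S)R=I$.
\end{proof}

A good approximation to a value of $G$ is the exact value of $G$ at a nearby, explicitly known point. This will prevent rounding errors from accumulating.

\begin{lem}\label{local}
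Let $B\in\mathcal D$, and let $\Lambda\ge2$ bound $\|(B-S)^{-1}\|$, $\|G(B)^{-1}\|$ and $\|\eta\|$. If $\|Y-G(B)\|\le\eps<1/(6\Lambda^3)$, then $Y$ is invertible and
\[
\|\Phi(Y)-B\|\le3\Lambda^2\eps,\qquad\Phi(Y)\in\mathcal D,\qquad G(\Phi(Y))=Y.
\]
\end{lem}

\begin{proof}
The Neumann series gives $\|Y^{-1}\|\le2\Lambda$. Hence $\|\Phi(Y)-\Phi(G(B))\|\le2\Lambda^2\eps+\Lambda\eps\le3\Lambda^2\eps<1/(2\Lambda)$, and so $\Phi(Y)\in\mathcal D$. Therefore $G\circ\Phi$ is holomorphic on the open ball of radius $1/(6\Lambda^3)$ about $G(B)$. Since $\Phi\circ G$ is the identity, the derivative of $G$ at $B$ is invertible, and the range of $G$ contains a neighborhood of $G(B)$. On the range of $G$ the map $G\circ\Phi$ is the identity. By the identity theorem it is the identity on the whole ball.
\end{proof}

\begin{lem}\label{taylor}
Let $B\in\mathcal D$, and suppose that $Y=G(B)$ and $H$ have entries in $\Q(\ii)$. The coefficients $Y_0,\dots,Y_K$ of $G(B+tH)=\sum_kY_kt^k$ can be computed exactly from $Y$ and $H$, in time polynomial in $\sigma$, $K$ and the bit lengths of $Y$ and $H$.
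\end{lem}

\begin{proof}
Let $J(Z)=Y^{-1}Z-\eta(Z)Y=-\Phi'(Y)[Z]\,Y$. This linear map is invertible because $\Phi'(Y)\circ G'(B)$ is the identity. Comparing coefficients in Lemma \ref{dyson} gives $Y_0=Y$ and
\[
Y_k=J^{-1}\Bigl(-HY_{k-1}+\sum_{0<j<k}\eta(Y_j)Y_{k-j}\Bigr)\qquad(k\ge1).
\]
Let $\Delta$ be a common denominator, and $C\ge1$ a bound for the norms, of $Y,H,\eta,J^{-1}$. Both can be taken of polynomial bit length. By induction on $k\ge1$, the matrix $\Delta^{5k-2}Y_k$ has entries in $\Z[\ii]$ and $\|Y_k\|\le C^{5k-2}g_k$, where $g_1=1$ and $g_k=g_{k-1}+\sum_{0<j<k}g_jg_{k-j}$. These are the Schr\"oder numbers, which satisfy $g_k\le6^k$. So all numbers in the recursion have polynomial bit length.
\end{proof}

We now relate $G$ to the moments of $a$. Put
\[
B(z)=I-A_0-zVU,\qquad T=(B(0)-S)^{-1}=\sum_{k<N}(A_0+S)^k,\qquad w_z=a(1-za)^{-1}.
\]
Since $a=UTV$, direct multiplication shows that for $|z|\,\|a\|<1$,
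\begin{equation}\label{woodbury}
(B(z)-S)^{-1}=T+zTV(1-za)^{-1}UT,\qquad U(B(z)-S)^{-1}V=w_z.
\end{equation}
For small $t$ we have $w_{z+t}=w_z(1-tw_z)^{-1}$, and so
\begin{equation}\label{series}
\tr\bigl(U\,G(B(z+t))\,V\bigr)=\sum_{k\ge1}\tau(w_z^k)\,t^{k-1}.
\end{equation}

\begin{rmk}\label{initial}
The matrix $G_0=G(B(0))=\E[T]$, and with it $\tau(a)=\tr(UG_0V)$, can be computed exactly in polynomial time. Indeed, $G_0$ is upper triangular and $G_0=I+A_0G_0+\eta(G_0)G_0$. Each row of the right hand side involves only lower rows of $G_0$, so the rows can be found from the bottom up. The formula for $T$ shows that the entries of $G_0$ have polynomial bit length.
\end{rmk}

\section{Algorithm}\label{algorithm}

\noindent In this section we prove Theorem \ref{main}. Here is the plan for $a\ge0$. Let $\rho=1/\|a\|$. We continue $G(B(z))$ along the real axis from $z=0$ towards the unknown point $\rho$. At each stage, a low moment of $w_z$ tells us the distance $\rho-z$ up to a constant factor, so we can cover a fixed fraction of it. After $O(\log M)$ stages this distance is of order $\rho/M$. There $(za)^M$ is close to a polynomial of low degree in $w_z$, whose trace can be read from \eqref{series}.

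\begin{step}[Reduce to a positive operator]\label{reduce}
Suppose that moments of positive operators $p(s)$ can be computed with any relative error $2^{-b}$ in the required time. Applying this to $p^2$ settles the case of even $M$.

Let $M$ be odd. Compute $\tau(a^2)$ by Remark \ref{initial}, and return $0$ if it vanishes. Otherwise choose a power of two $\gamma$ with $\gamma^2\le\tau(a^2)<4\gamma^2$. By \eqref{lower}, $\|a\|/(6N^2)\le\gamma\le\|a\|$. Put
\[
\xi=2^{-b}N^{-4}M^{-3},\qquad t=\frac{\xi\gamma}{6M}.
\]
By \eqref{lower} again, an absolute error $\xi\|a\|^M$ is acceptable. We have $(1+t/\|a\|)^{M+1}\le2$, so Taylor's formula gives
\[
\left|\frac{\tau((a+t)^{M+1})-\tau(a^{M+1})}{(M+1)t}-\tau(a^M)\right|\le Mt\|a\|^{M-1}\le\frac\xi6\|a\|^M.
\]
Compute the two even moments with relative error $\theta=\xi^2/(216N^2)$. This changes the quotient by at most $3\theta\|a\|^{M+1}/(Mt)\le\xi\|a\|^M/2$. The resulting quotient has absolute value at most $2\|a\|^M$, so it is enough to evaluate it with relative error $\xi/12$.

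From now on $a\ge0$. We return $0$ if $\tau(a)=0$, and otherwise put $\rho=1/\|a\|$. The number $\rho$ is used only in the analysis.
\end{step}

\begin{step}[Approximate the $M$-th power]\label{approximate}
Let $F(u)=\bigl(Mu/(1+Mu)\bigr)^M$. For $0\le z<\rho$ we have $1+zw_z=(1-za)^{-1}$, and hence
\begin{equation}\label{power}
F(zw_z/M)=(za)^M.
\end{equation}

\begin{prop}\label{poly}
For rational $0<\beta\le1/2$ there is $P\in\Q[u]$ of degree $O(\log^2(1/\beta))$, uniformly in $M$, with $|F-P|\le\beta$ on $[0,2]$. It can be computed in time polynomial in $\log M$ and the bit length of $\beta$.
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{gevrey}
|F^{(k)}(u)|\le k!\,(3k)^k\le(3k^2)^k\qquad(u\ge0,\ k\ge1).
\end{equation}
We have $|F|\le1$ on the half plane $\operatorname{Re}\zeta\ge-1/(2M)$. If $M\le k$, Cauchy's estimate with radius $1/(2M)$ gives \eqref{gevrey}. Let $M>k$ and $u>0$. On the disc $|\zeta-u|\le u/2$ we have $\operatorname{Re}(1/\zeta)\ge2/(3u)$, so
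\[
|F(\zeta)|\le\Bigl(1+\frac2{3Mu}\Bigr)^{-M}\le\binom Mk^{-1}\Bigl(\frac{3Mu}2\Bigr)^k\le\Bigl(\frac{3ku}2\Bigr)^k.
\]
Cauchy's estimate on this disc gives \eqref{gevrey}, and the case $u=0$ follows by continuity.

We use the following bound \cite[Theorem 7.2]{Tre13}. If $f$ is smooth on $[-1,1]$, the derivative $f^{(\nu)}$ has total variation $v$, and $d>\nu\ge1$, then the interpolant of $f$ at the points $\cos(j\pi/d)$, $0\le j\le d$, has uniform error at most $4v/(\pi\nu(d-\nu)^\nu)$. Take $f(x)=F(1+x)$, $\nu=k-1$ and $d=7k^2$, where $k\ge2$. By \eqref{gevrey} the error is at most
\[
\frac{8(3k^2)^k}{\pi(k-1)(6k^2)^{k-1}}\le31k\,2^{-k},
\]
which is at most $\beta/2$ for some $k=O(\log(1/\beta))$.

The Chebyshev coefficients of the interpolant are discrete cosine sums of the values of $f$ at the nodes. These values can be approximated in polynomial time, since $|f'|\le3$ and repeated squaring loses only $O(\log M)$ bits. Compute each coefficient within $\beta/(2d+2)$ and expand the result in powers of $u$.
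\end{proof}

We compute $P=\sum_kP_ku^k$ for
\[
\beta=2^{-b-2}\,3^{-32}N^{-4}M^{-3}.
\]
\end{step}

\begin{step}[Fix the working precision]\label{precision}
Compute an integer $\alpha\ge2$ of polynomial bit length which bounds $\|U\|\|V\|$, $1/\tau(a)$ and $1+\|A_0\|+2\sum_{i\ge1}\|A_i\|$. Put $\Lambda=(2M+4)\alpha^{2N+4}$. We have $\|T\|\le\alpha^N$, $\|\eta\|\le\alpha^2$ and $\alpha^{-N-1}\le\rho\le\alpha$. In particular,
\begin{equation}\label{bounds1}
\|\eta\|,\quad\|U\|\|V\|,\quad\rho,\quad(2M+2)/\rho\quad\le\Lambda.
\end{equation}
Let $\mathbb D$ be the disc $|\zeta|\le\rho\,(1-\frac1{2M+2})$. On it $\|(1-\zeta a)^{-1}\|\le2M+2$, so \eqref{woodbury} gives $\|(B(\zeta)-S)^{-1}\|\le(2M+3)\alpha^{2N+2}$. Using also $G(B)^{-1}=B-\eta(G(B))$ and $\|B(\zeta)\|\le\alpha+\alpha^2$, we obtain
\begin{equation}\label{bounds2}
\|(B(\zeta)-S)^{-1}\|\le\Lambda,\qquad\|G(B(\zeta))^{-1}\|\le\Lambda\qquad(\zeta\in\mathbb D).
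\end{equation}
If $\zeta\in\mathbb D$ and $\|E\|\le1/(2\Lambda)$, it follows that $B(\zeta)+E\in\mathcal D$ and
\begin{equation}\label{perturb}
\|G(B(\zeta)+E)\|\le2\Lambda,\qquad\|G(B(\zeta)+E)-G(B(\zeta))\|\le2\Lambda^2\|E\|.
\end{equation}

Put $\kappa=2^{-18}N^{-16}(3M+4)^{-12}$, and let $L$ be the least integer with $\kappa(3/2)^L\ge2$. Set
\[
D=\max(L,\deg P),\qquad\Xi=1+\sum_k|P_k|,\qquad\eps=\frac\beta{\Xi\,\Lambda^{3D+5}},\qquad K=\Bigl\lceil\log_2\frac{4\Lambda}\eps\Bigr\rceil.
\]
The integers $L,D,K$ are bounded by a polynomial in $\sigma+\log M+b$.

\begin{defn}
A \emph{state} is a pair $(z,Y)$ with $z\in\Q$ and $Y\in M_N(\Q(\ii))$ such that
\[
0\le z\le M(\rho-z),\qquad\|Y-G(B(z))\|\le\eps.
\]
\end{defn}

For a state we have $\rho-z\ge\rho/(M+1)$. By \eqref{bounds2} and Lemma \ref{local}, the matrix $E=\Phi(Y)-B(z)$ satisfies
\begin{equation}\label{residual}
G(B(z)+E)=Y,\qquad\|E\|\le3\Lambda^2\eps\le1/(6\Lambda).
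\end{equation}
So Lemma \ref{taylor} applies at the point $B(z)+E$. We start from the state $(0,G_0)$ given by Remark \ref{initial}.
\end{step}

\begin{step}[Estimate the distance to the singularity]\label{distance}
Given a state $(z,Y)$, use Lemma \ref{taylor} with $H=-VU$ to compute the first $D$ coefficients of $G(B(z+t)+E)=\sum_kY_kt^k$. Put
\[
y_0=1,\qquad y_k=\operatorname{Re}\tr(UY_{k-1}V)\quad(1\le k\le D).
\]

\begin{prop}\label{steplength}
We have
\begin{equation}\label{momenterror}
|y_k-\tau(w_z^k)|\le\beta\,\Xi^{-1}\Lambda^{-2D}\qquad(0\le k\le D).
\end{equation}
Moreover $y_L>0$, and the largest $h\in2^{\Z}$ with $(8h)^Ly_L\le1$ satisfies
\begin{equation}\label{h}
(\rho-z)/32\le h\le(\rho-z)/4.
\end{equation}
\end{prop}

\begin{proof}
If $|t|\le1/\Lambda$, then $z+t\in\mathbb D$ by \eqref{bounds1}. On this disc $G(B(z+t)+E)$ and $G(B(z+t))$ differ by at most $6\Lambda^4\eps$, by \eqref{perturb} and \eqref{residual}. Cauchy's estimate and \eqref{series} give $|y_k-\tau(w_z^k)|\le6\Lambda^{k+4}\eps$, which implies \eqref{momenterror}.

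We have $0\le w_z\le(\rho-z)^{-1}$. If $(1-\frac1{3M+4})\|a\|\le x\le\|a\|$, then
\[
\frac{1-zx}x\le\rho-z+\frac\rho{3(M+1)}\le\frac43(\rho-z).
\]
These $x$ have $\mu_a$-measure at least $\kappa$ by Lemma \ref{edge}. Hence
\[
2\,\bigl(2(\rho-z)\bigr)^{-L}\le\kappa\,(3/4)^L(\rho-z)^{-L}\le\tau(w_z^L)\le(\rho-z)^{-L}.
\]
The error in \eqref{momenterror} is at most $(2\Lambda)^{-L}\le(2(\rho-z))^{-L}$. So $y_L>0$ and $(\rho-z)/2\le y_L^{-1/L}\le2(\rho-z)$. Since $y_L^{-1/L}/16<h\le y_L^{-1/L}/8$, we obtain \eqref{h}.
\end{proof}

Compute this $h$. If $h\le z/M$, go to Step \ref{output}. Otherwise go to Step \ref{move}.
\end{step}

\begin{step}[Move to the next state]\label{move}
Use Lemma \ref{taylor} with $H=-hVU-E$ to compute the coefficients $Y_0',\dots,Y_K'$ of
\[
g(t)=G\bigl(B(z+th)+(1-t)E\bigr)=\sum_kY_k't^k.
\]
Obtain $Y'$ from $Y_0'+\dots+Y_K'$ by rounding the real and imaginary parts of its entries to the nearest multiples of $\eps/(2N)$.

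\begin{prop}
The pair $(z+h,Y')$ is a state.
\end{prop}

\begin{proof}
We have $z<Mh$, and $\rho-z-h\ge3h$ by \eqref{h}. So $z+h<(M+1)h\le M(\rho-z-h)$.

For $|t|\le2$ we have $|z+th|\le(\rho+z)/2$, so $z+th\in\mathbb D$. Also $\|(1-t)E\|\le1/(2\Lambda)$. By \eqref{perturb}, $g$ is holomorphic and bounded by $2\Lambda$ on $|t|\le2$, and so $\|Y_k'\|\le2\Lambda\,2^{-k}$. Thus the truncated sum is within $2\Lambda\,2^{-K}\le\eps/2$ of $g(1)=G(B(z+h))$. Rounding adds at most $\eps/2$.
\end{proof}

Return to Step \ref{distance} with this state.
\end{step}

\begin{step}[Calculate the output]\label{output}
With the last state and the numbers $y_k$ from Step \ref{distance}, compute
\[
\tilde y=\sum_kP_k\,(z/M)^k\,y_k.
\]
The spectrum of $zw_z/M$ lies in $[0,1]$, because $z\le M(\rho-z)$. By \eqref{power}, Proposition \ref{poly}, \eqref{momenterror} and $z\le\Lambda$, we get $|\tilde y-z^M\tau(a^M)|\le2\beta$. On the other hand, $h\le z/M$ and \eqref{h} give
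\begin{equation}\label{final}
z\le\rho\le(1+32/M)\,z.
\end{equation}
Therefore, by \eqref{lower},
\[
z^M\tau(a^M)\ge(z/\rho)^MN^{-4}M^{-3}\ge3^{-32}N^{-4}M^{-3}=2^{b+2}\beta.
\]
So $z^{-M}\tilde y$ approximates $\tau(a^M)$ with relative error at most $2^{-b-1}$. We evaluate it with relative error $2^{-b-2}$, by repeated squaring in floating point arithmetic with $O(b+\log M)$ significant bits, and return the result.
\end{step}

It remains to count the cost. Each pass through Step \ref{move} multiplies $\rho-z$ by at most $31/32$, while every state has $\rho-z\ge\rho/(M+1)$. So there are at most $32\ln(M+1)$ passes. The bit lengths of the states are uniformly bounded by a polynomial. Indeed, $z\le\Lambda$ is a sum of powers of two which are at least $1/(16\Lambda)$, and every $Y$ after the first has norm at most $2\Lambda$ and lies on a fixed grid. By Lemma \ref{taylor}, each pass takes $(\sigma+\log M+b)^{O(1)}$ bit operations. This completes the proof of Theorem \ref{main}.

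\begin{cor}\label{norm}
For any polynomial $p$ over $\Q(\ii)$, self-adjoint or not, $\|p(s)\|$ can be computed with relative error $2^{-b}$ in $(\sigma+b)^{O(1)}$ bit operations.
\end{cor}

\begin{proof}
Remark \ref{initial} applied to $p^*p$ tests whether $p(s)=0$. If it is not, run Steps \ref{approximate}--\ref{output} for $p^*p$ with $M=2^{b+6}$. By \eqref{final}, the last state gives the approximation $z^{-1/2}$, with relative error at most $2^{-b-2}$.
\end{proof}

\begin{rmk}
Let $a=a_+-a_-\ne0$ be self-adjoint and $\lambda=\min(\|a_+\|,\|a_-\|)$. For odd $M$ we have $|\tau(a^M)|\ge\tau(|a|^M)-2\lambda^M$. By \eqref{lower}, Theorem \ref{main} gives relative error $2^{1-b}$ whenever $(\lambda/\|a\|)^M\le1/(4N^4M^3)$. So odd moments can be hard only when the two ends of the spectrum nearly balance.
\end{rmk}

We close with the bound for exact computation, which is a routine use of online multiplication.

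\begin{prop}\label{exact}
Let $p$ be any non-constant scalar polynomial over $\C$, given as a list of $m_p$ monomials, and let $M\ge2$. The first $M$ moments of $p(s)$ can be computed with $O((\deg p)^3m_p^3M\log^2M)$ arithmetic operations in $\C$.
\end{prop}

\begin{proof}
Remark \ref{closure} gives a representation with $N\le m_p(\deg p+1)$ in which the $A_i$ have at most $N$ non-zero entries in total. So applying $\eta$ costs $O(N^2)$ operations. Write $G(B(z))=\sum_kY_kz^k$. Then $\tau(a^{k+1})=UY_kV$ by \eqref{series}, $Y_0$ is given by Remark \ref{initial}, and for $k\ge1$ Lemma \ref{dyson} gives
\[
Y_k=A_0Y_k+\eta(Y_0)Y_k+\eta(Y_k)Y_0+VUY_{k-1}+\sum_{0<j<k}\eta(Y_j)Y_{k-j}.
\]
Each row of the first three terms on the right involves only lower rows of $Y_k$. So $Y_k$ is found in $O(N^3)$ operations once the last sum is known. Online multiplication of power series \cite{vdH02} supplies each of these sums as soon as $Y_1,\dots,Y_{k-1}$ are known, with $O(M\log^2M)$ operations in $M_N(\C)$ in total.
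\end{proof}

\section{Hardness}\label{hardness}

\noindent In this section we prove Theorem \ref{hard}. The notation is independent of Section \ref{algorithm}. Given positive integers $v_0,v_1,\dots,v_m$ in binary, with $m\ge1$, let $Z$ be the number of sets $I\subseteq\{1,\dots,m\}$ with $\sum_{i\in I}v_i=v_0$. Computing $Z$ is $\sP$-hard. Indeed, counting the perfect matchings of a graph with $m$ edges is $\sP$-hard \cite{Val79}, and it is the special case in which an edge $\{x,y\}$ has weight $(m+1)^x+(m+1)^y$ and $v_0=\sum_x(m+1)^x$. By binary search, it suffices to decide whether $Z>\theta$ for a given integer $0\le\theta\le2^m$.

\subsection{Moments as Sums over Diagrams}

For each symbol $\alpha$ of a finite alphabet take two of the free semicircular elements, $s_\alpha$ and $s_\alpha'$, and form the circular element $c_\alpha=\frac{1+\ii}2(s_\alpha+\ii s_\alpha')$. The trace of a word in these elements and their adjoints is the number of its non-crossing pairings in which each pair has the form $\{c_\alpha,c_\alpha^*\}$.

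Write a polynomial as a sum of \emph{terms}, each a scalar times a non-empty word of this kind. A \emph{diagram} is a sequence of $M$ terms together with such a pairing of their concatenation. Its \emph{weight} is the product of the scalars. The $M$-th moment is the sum of the weights of all diagrams. The \emph{graph} of a diagram has the $M$ terms as vertices and the pairs as edges. It remembers which term each vertex is and which letters are paired, but not the order of the vertices. We call the letters of a vertex its \emph{ports}.

\begin{lem}\label{planar}
\begin{enumerate}
\item Consider a tree on $M$ terms whose edges match all the ports in pairs $\{c_\alpha,c_\alpha^*\}$. There is exactly one order of its vertices which makes it a diagram and puts a prescribed vertex in a prescribed position.
\item A diagram is determined by its graph, the leftmost vertex of each component, and the positions of these vertices.
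\end{enumerate}
\end{lem}

\begin{proof}
Draw the vertices as disjoint arcs of a circle, with their ports in clockwise order, and the edges as chords. We claim that a tree, possibly with unused ports, has exactly one non-crossing cyclic order of its vertices. In a non-crossing drawing of a tree with $k$ vertices, the chords cut the disc into $k$ convex regions, and there are $k$ gaps between the arcs. No region touches two gaps, since a segment joining them would disconnect the tree. So each region touches exactly one gap. A new leaf attached to an unused port can therefore be inserted in exactly one gap. The claim follows by induction, and it gives (1).

For (2), apply the claim to a spanning tree of each component. This determines the order of the vertices within the component. The components form a non-crossing partition of the $M$ positions, and such a partition is determined by the minima and the sizes of its blocks.
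\end{proof}

\subsection{Encoding Subset Sums}

Let $\ell\ge1$ be least with $2^\ell\ge\max_iv_i$. We use symbols $\omega$, $\beta_{k,v}$ for $0\le k\le\ell$ and $0\le v\le2^k$, and $\gamma_i,\gamma_i'$ for $1\le i\le m$. Put $\gamma_0=\omega$. The \emph{rules} are
\begin{gather*}
\omega\to\emptyset,\qquad\beta_{0,0}\to\emptyset,\qquad\beta_{0,1}\to\omega\,\omega,\qquad
\beta_{k,v}\to\beta_{k-1,\lfloor v/2\rfloor}\,\beta_{k-1,\lceil v/2\rceil}\quad(k\ge1),\\
\gamma_i\to\gamma_{i-1}\,\beta_{\ell,0},\qquad\gamma_i\to\gamma_{i-1}\,\beta_{\ell,v_i}\quad(i\ge1),\\
\gamma_1'\to\omega\,\beta_{\ell,v_0},\qquad\gamma_i'\to\gamma_{i-1}'\,\beta_{\ell,0}\quad(i\ge2).
\end{gather*}
We keep only the symbols reachable from $\gamma_m$ or $\gamma_m'$. From each $\beta_{\ell,v}$ at most two symbols are reachable on each level $k$, so $O(m\ell)$ symbols and rules remain.

A \emph{derivation tree} of $\alpha$ consists of a vertex labeled by a rule for $\alpha$, and a derivation tree of each symbol on the right of that rule. By induction, $\beta_{k,v}$ has exactly one derivation tree, with $2^{k+1}-1+2v$ vertices. So the trees of $\gamma_m$ correspond to the sets $I\subseteq\{1,\dots,m\}$, and have $1+m2^{\ell+1}+2\sum_{i\in I}v_i$ vertices. Exactly $Z$ of them have
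\[
M_0:=1+m2^{\ell+1}+2v_0
\]
vertices. The symbol $\gamma_m'$ has one tree, also with $M_0$ vertices.

Give \emph{cost} $3$ to the rule $\beta_{0,0}\to\emptyset$ and cost $1$ to every other rule. Define
\[
\varphi(\omega)=1,\qquad\varphi(\beta_{k,v})=2^{k+2}-1,\qquad\varphi(\gamma_i)=\varphi(\gamma_i')=1+i2^{\ell+2}.
\]
Then every rule $\alpha\to\alpha_1\cdots\alpha_d$, where $d\in\{0,2\}$, satisfies
\begin{equation}\label{potential}
\varphi(\alpha)-\varphi(\alpha_1)-\dots-\varphi(\alpha_d)=\text{cost of the rule}.
\end{equation}
To this rule we attach the word $c_\alpha c_{\alpha_1}^*\cdots c_{\alpha_d}^*$. Its first port is its \emph{head}, and the others are its \emph{tails}. Let $q_\eps$ be the sum of these words, with coefficient $\eps^2$ for the rule of cost $3$ and coefficient $1$ for the others.

A vertex of a diagram is called \emph{ordinary} if it is a term of $q_\eps$, and \emph{special} otherwise. An edge between ordinary vertices joins the head of one (the child) to a tail of the other (the parent). By \eqref{potential}, the value of $\varphi$ at the head increases from child to parent. So the ordinary vertices form a forest, and the head at the top of each of its trees is paired with a port of a special vertex.

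\begin{proof}[Proof of Theorem \ref{hard} (2) and (3)]
Let $M=M_0+1$, which is even, and let $q=q_1+xc_{\gamma_m}^*+x'c_{\gamma_m'}^*$ with scalars $x,x'$. In a diagram of $q$, every unstarred port is the head of an ordinary vertex. So each component consists of one special vertex and a derivation tree of $\gamma_m$ or $\gamma_m'$. Such a component has at least $2+m2^{\ell+1}>M/2$ vertices, so the diagram is connected. By Lemma \ref{planar} (1), each derivation tree of $\gamma_m$ or $\gamma_m'$ with $M_0$ vertices gives one diagram for each position of the special vertex. Hence
\[
\tau(q^M)=M(xZ+x').
\]
With $x=2$ and $x'=-(2\theta+1)$, this is a non-zero integer which is positive exactly when $Z>\theta$. This proves (2).

For (3), take $x=1$ and $x'=0$, and choose $k$ least with $5^k>M2^m$. As a polynomial in the semicircular elements, $8q$ has coefficients in $\Z[\ii]$. So does the self-adjoint polynomial
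\[
p=8(2+\ii)^kq+8(2-\ii)^kq^*.
\]
Its $M$-th moment is real and lies in $\Z[\ii]$, so it is an integer. It satisfies
\[
\tau(p^M)\equiv8^M(2+\ii)^{kM}MZ\pmod{(2-\ii)^k}.
\]
We have $\Z[\ii]/((2-\ii)^k)\cong\Z/5^k\Z$, and $8$ and $2+\ii$ are units in this ring. So the last $k$ decimal digits of $\tau(p^M)$ yield $MZ$ modulo $5^k$, and hence $Z$, in polynomial time.
\end{proof}

\subsection{Odd Moments of Self-adjoint Polynomials}

Now let $M=M_0+2$, which is odd, and put
\[
p=q+q^*,\qquad q=q_\eps+2\,c_{\gamma_m}^*c_\omega^*-(2\theta+1)\,c_{\gamma_m'}^*c_\omega^*,
\]
with $0<\eps<1$ to be chosen. We call the last two terms of $q$ the \emph{roots}. A special vertex is a root, the adjoint of a root, or the adjoint of a term of $q_\eps$.

Choose an integer $W$ which is at least $3M$, at least $2^{m+2}$, and at least each of the following: the number of terms of $p$, the total number of derivation trees of all symbols, and the number of vertices in any derivation tree. Each symbol has at most $2^m$ trees, each with at most $\varphi(\gamma_m)$ vertices. So such a $W$, of polynomial bit length and independent of $\eps$, can be computed in polynomial time.

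\begin{lem}\label{count}
For $j\ge1$, at most $W^{12j}$ diagrams of $p$ have exactly $j$ special vertices.
\end{lem}

\begin{proof}
Each tree of ordinary vertices hangs by its top head from a special port. It can be completed to a derivation tree, by attaching arbitrary derivation trees at those tails which are paired with special ports. Fix such a completion. Number the special vertices and record their terms, which allows at most $W^j$ possibilities. For each of the at most $3j$ special ports, record its partner as follows.
\begin{itemize}
\item If the partner is a special port, name it. There are at most $W$ choices.
\item If it is the top head of an ordinary tree, give the completed derivation tree. There are at most $W$ choices.
\item If it is a tail in an ordinary tree, name the special port from which that tree hangs, and the place of the tail in the completed tree. There are at most $W^2$ choices.
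\end{itemize}
This gives at most $W^3$ choices per port. The record determines the graph, since the ordinary trees are recovered by cutting the completed trees at the named tails.

Every component contains a special vertex, so there are at most $j$ components. By Lemma \ref{planar} (2), at most $M^{2j}\le W^{2j}$ diagrams have a given graph. The total is at most $W^jW^{9j}W^{2j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard} (1)]
For a diagram of $p$ let $R_+$ be the number of roots and $R_-$ the number of adjoint roots. Let $C_+$ be the total cost of the ordinary vertices, and $C_-$ that of the adjoints of terms of $q_\eps$, where an adjoint has the cost of its rule. Let $e$ be the number of vertices of cost $3$, and $j$ the number of special vertices.

The total number of ports is even. Roots and their adjoints have two ports, and all other vertices have an odd number. Since $M$ is odd, $R_++R_-$ is odd, and so $R_+\ne R_-$. Reversing a diagram and taking adjoints preserves its weight and exchanges $R_+$ with $R_-$. Therefore $\frac12\tau(p^M)$ is the total weight of the diagrams with $R_+>R_-$, and we consider only these.

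Give the charge $\varphi(\alpha)$ to each port $c_\alpha$ and $-\varphi(\alpha)$ to each port $c_\alpha^*$. The total charge of a diagram is zero. Both roots have charge $-\varphi_*$, where $\varphi_*=2+m2^{\ell+2}$. By \eqref{potential} we get $C_+-C_-=(R_+-R_-)\varphi_*$, and hence
\begin{align*}
M+2e&=C_++C_-+R_++R_-\\
&=(R_+-R_-)\varphi_*+2C_-+R_++R_-\ \ge\ \varphi_*+j.
\end{align*}
Put $e_0=(\varphi_*+1-M)/2=m2^\ell-v_0$. Then $2e\ge2e_0+j-1$. The coefficients of the roots are at most $W$ in absolute value, so the weight of the diagram is at most $W^j\eps^{2e_0+j-1}$ in absolute value.

If $j=1$, the only special vertex is a root and $e=e_0$. The graph then consists of this root, the one-vertex tree of $\omega$, and a derivation tree of $\gamma_m$ or $\gamma_m'$ with $M_0$ vertices. By Lemma \ref{planar} (1), these diagrams have total weight $\eps^{2e_0}M(2Z-2\theta-1)$.

Now take $\eps=W^{-27}$, which has polynomial bit length. Since $W\ge3$, Lemma \ref{count} gives
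\[
\left|\frac{\tau(p^M)}{2\eps^{2e_0}}-M(2Z-2\theta-1)\right|\le\sum_{j\ge2}W^{13j}\eps^{j-1}\le2W^{26}\eps<1.
\]
The integer $M(2Z-2\theta-1)$ is odd. So $\tau(p^M)$ is non-zero, and it is positive exactly when $Z>\theta$. Finally, each term of $p$ expands into at most eight monomials of degree at most $3$ in the semicircular elements, so $p$ can be written down in polynomial time.
\end{proof}

\end{document}
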